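# A short proof of a corrected perturbation bound for contact and friction forces

Claude

*Autonomous unpublished manuscript*

## Abstract.

In Lötstedt's method for rigid body systems, the contact and friction forces are the shortest solution of a linear least squares problem with bounds on the variables. We prove that a small feasible perturbation of size $\eta$ of fixed data moves this solution by $O(\eta)$, provided that one submatrix keeps its rank. The submatrix consists of the columns whose variables lie strictly between their bounds in some solution. The proof is a boundedness argument followed by Farkas' lemma. Lötstedt's report states the bound under other hypotheses, and an example with four variables shows that these are insufficient. For every problem where the original statement is true, it is a special case of ours.

## 1. Introduction.

A rigid body often rests on more supports than are needed to hold it. The equations of motion then leave the individual contact forces undetermined. This matters in a simulation with dry friction, since the normal forces limit the friction forces. Lötstedt [10] therefore selects, at each time-step, the shortest solution $x_*$ of a least squares problem with matrix $A$ and bounds $a_i\le x_i\le b_i$. The principal result supporting this model, [10, prop. 3], asserts that

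(i) the problem is solvable, all solutions have the same image under $A$, and $x_*$ is unique,

(ii) a small perturbation of size $\eta$ changes $x_*$ by at most $c\eta$, if $a_i<b_i$ and if the rank of $A$ and a certain set $S$ of binding constraints are preserved.

Assertion (ii) is false as stated, see §3.2. We prove (i), and we prove the bound in (ii) for all small feasible perturbations that preserve the rank of one submatrix $A_F$. None of the three original hypotheses is used. We also show that if (ii) is true for given unperturbed data, then its hypotheses imply ours for small $\eta$. Thus every valid instance of the original result is recovered.

The proof in [10] is an appeal to two theorems in Lötstedt [11]. We have not seen the text of [11] or the journal version of [10], and the counterexample concerns only the statement in the report. Our proof uses no perturbation theory for quadratic programs, systems of inequalities or pseudo-inverses. The two minimizations defining $x_*$ are written as one system of sign conditions, and it is then enough to show that its perturbed solution stays bounded.

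The ingredients have precedents. Wedin [15] treats rank preserving perturbations without bounds on the variables. A rank condition on the constraints that must hold as equalities goes back to Daniel [3], see also Andreani et al. [1], and our hypothesis is of this kind. Bednarczuk and Rutkowski [2] study projections on moving polyhedra under rank conditions on whole families of subsystems. Bounding multipliers by means of a strictly feasible point is classical, cf. Gauvin [4]. The reduction to finitely many linear systems is the idea of Robinson [12], who combines it with the error bound of Hoffman [5]. For uses of that bound in parametric quadratic programming, see Klatte and Thiere [6]. Here Farkas' lemma suffices because $x_*$ is unique.

The notation is introduced and (i) is proved in §2. The perturbation bound and two examples are given in §3, which completes the proof of the main result. The two sets of hypotheses are compared in §4. The last section treats other bounds and velocity dependent forces.

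## 2. The governing relations.

Let $A\in\mathbb R^{m\times k}$, $d\in\mathbb R^m$ and
$$K=\{x\in\mathbb R^k \mid a_i\le x_i\le b_i,\ i=1,\dots,k\}\neq\emptyset ,$$
where $b_i=+\infty$ for $i>\ell$. Norms are Euclidean or spectral. The range and the null space of a matrix are written $R(\cdot)$ and $N(\cdot)$. An index set used as a subscript selects components of a vector, columns of a matrix or factors of $K$.

The problem [10, (3.15)] is equivalent to
$$\min \|Ax+d\|,\qquad x\in K. \tag{2.1}$$
Denote its set of solutions by $X$ and put
$$F=\{i\mid a_i<x_i<b_i \text{ for some } x\in X\},\qquad E=\{1,\dots,k\}\setminus F. \tag{2.2}$$
Since $X$ is convex, $x_E$ is the same for all $x\in X$.

We call $x$ and $g$ *complementary on* an index set $I$ if, for every $i\in I$,
$$a_i\le x_i\le b_i,\qquad (x_i=a_i\ \text{ or }\ g_i\le0),\qquad (x_i=b_i\ \text{ or }\ g_i\ge0). \tag{2.3}$$
An equivalent condition is
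$$x_I\in K_I,\qquad g_I^T(z-x_I)\ge0\quad\text{for all } z\in K_I. \tag{2.4}$$

Four textbook facts are used.

1. A linear image of a polyhedron is closed [13, thm. 19.3].
2. The Kuhn-Tucker conditions are necessary and sufficient for a minimum of a convex quadratic function under linear constraints [13, §28].
3. Adding $\delta B$ to a matrix changes each singular value by at most $\|\delta B\|$ [7, ch. 5].
4. Farkas' lemma [14, cor. 7.1h]: if $C\zeta\le r$ is solvable and an affine function $\psi$ is non-positive at all its solutions, then there is a $y\ge0$ such that $\psi(\zeta)\le y^T(C\zeta-r)$ for every $\zeta$.

**Proposition 1.**

*(a) The set $X$ is non-empty. The vector $Ax$ and the orthogonal projection of $x$ on $R(A^T)$ are constant on $X$. There is a unique shortest $x_*\in X$, and $X=\{x_*\}$ if $A$ has full column rank.*

*(b) For every index set $I$ there is a $\nu\in R(A_I)$ such that $x=x_*$ satisfies*
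$$\begin{aligned}&x\text{ and }A^T(Ax+d)\text{ are complementary on }\{1,\dots,k\},\\ &x\text{ and }x-A^T\nu\text{ are complementary on } I.\end{aligned} \tag{2.5}$$
*Conversely, if (2.5) holds with $I=F$ and some $\nu\in\mathbb R^m$, then $x=x_*$.*

**Proof.**

The closed convex set $AK$ has exactly one point nearest to $-d$, and $X$ is the set of its preimages in $K$. Hence $X$ is non-empty, closed and convex, and any two of its points differ by a vector in $N(A)$. This gives (a).

The first line of (2.5) is the Kuhn-Tucker condition for $x\in X$. The second line is the Kuhn-Tucker condition for $x_I$ to minimize $\frac12\|z\|^2$ subject to $z\in K_I$, $A_Iz=A_Ix_I$. Only $A_I^T\nu$ enters, so $\nu$ may be projected on $R(A_I)$. Thus (2.5) holds for some $\nu$ exactly when $x$ is in $X$ and is the shortest of the points in $X$ that agree with it outside $I$. The point $x_*$ always has this property. For $I=F$ no other point has it, since all points of $X$ agree outside $F$. ■

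For each $i\in F$ take a point of $X$ as in (2.2), and let $\hat x\in X$ be their average. If $F=\emptyset$, take $\hat x=x_*$. Then there is a $\rho>0$ with
$$a_i+3\rho\le\hat x_i\le b_i-3\rho,\qquad i\in F. \tag{2.6}$$

## 3. Perturbation of the data.

The perturbed data are $A'=A+\delta A$, $d'=d+\delta d$, $a'=a+\delta a$ and $b'=b+\delta b$, where only finite bounds are changed. Let
$$\eta=\max\{\|\delta A\|,\|\delta d\|,\|\delta a\|,\|\delta b\|\}.$$
A prime marks an object belonging to the perturbed problem, and $x'$ is its shortest solution. All perturbations are assumed to be *feasible*, that is, $K'\ne\emptyset$. This is automatic for small $\eta$ if $a_i<b_i$ for all $i$.

### 3.1 The perturbation bound.

**Proposition 2.**

*There are $c,\eta_0>0$, depending only on $A,d,a,b$, such that every feasible perturbation with $\eta\le\eta_0$ and*
$$\operatorname{rank}A'_F=\operatorname{rank}A_F \tag{3.1}$$
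*satisfies*
$$\|x'-x_*\|\le c\eta. \tag{3.2}$$

**Proof.**

Otherwise there is a sequence of feasible perturbations satisfying (3.1) with
$$\eta\to0,\qquad \|x'-x_*\|/\eta\to\infty. \tag{3.3}$$
We omit the sequence index and pass to subsequences freely. Put $B=A'_F$. By (3.1) and fact 3, the non-zero singular values of $B$ eventually exceed a fixed $\sigma>0$. Hence
$$\|Bz\|\ge\sigma\|z\|\ \text{ on } R(B^T),\qquad \|B^T\nu\|\ge\sigma\|\nu\|\ \text{ on } R(B). \tag{3.4}$$
Write
$$x'=\hat x+u+n,\qquad n_E=0,\quad n_F\in N(B),\quad u_F\in R(B^T).$$
Note that $A'n=0$.

*Step 1: $u\to0$.* If not, we may assume that $\|u\|\ge\tau$ for a fixed $\tau\in(0,\rho]$, and that $tu\to v$, where $t=\tau/\|u\|\le1$. The point $\hat x+tu$ has the same $E$-components and the same image under $A'$ as $(1-t)\hat x+tx'$. Its $E$-components therefore violate the bounds of $K$ by at most $\eta$. Moreover,
$$\|A'(\hat x+tu)+d'\|\le\max\{\|A'\hat x+d'\|,\|A'x'+d'\|\}\le\|A\hat x+d\|+O(\eta),$$
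since $x'$ is optimal and $K'$ contains a point within $O(\eta)$ of $\hat x$.

Passing to the limit and using (2.6) for the $F$-components, we obtain $\hat x+v\in X$. Thus $v_E=0$ and $Av=0$. By (3.4), $\sigma\|v_F\|\le\|A_Fv_F\|=0$. This contradicts $\|v\|=\tau$.

*Step 2: $x'$ and its multiplier are bounded.* By step 1 and (2.6), the point $x'-n=\hat x+u$ eventually lies in $K'$, with its $F$-components at distance at least $\rho$ from their bounds. It has the same residual as $x'$, so $\|x'\|\le\|\hat x+u\|$. Hence $x'$ and $n$ are bounded.

Proposition 1(b), applied to the perturbed problem with $I=F$, gives a multiplier $\nu'\in R(B)$. Let $s=x'_F-B^T\nu'$. If $s\neq0$, insert $z=x'_F-n_F-\rho s/\|s\|\in K'_F$ in (2.4). Since $Bn_F=0$, the result is
$$\rho\|s\|\le-s^Tn_F=-(x'_F)^Tn_F .$$
Thus $s$ is bounded, and by (3.4) so is $\nu'$.

*Step 3: the rate.* We may now assume that $\zeta'=(x',\nu')$ converges. The perturbed conditions (2.5) with $I=F$ contain finitely many alternatives of the form (2.3). We may also assume that, in each of them, $\zeta'$ satisfies the same member throughout the sequence.

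These members and the finite bounds form a system of linear inequalities $C'\zeta'\le r'$, an equation being counted as two inequalities. Let $C\zeta\le r$, $\zeta=(x,\nu)$, be the same system formed with the unperturbed data. Then $C'-C$ and $r'-r$ are $O(\eta)$. Since $\zeta'$ is bounded,
$$C\zeta'-r\le O(\eta)\quad\text{componentwise}. \tag{3.5}$$

The limit of $\zeta'$ therefore solves $C\zeta\le r$. By proposition 1(b), every solution of this system has $x=x_*$. Apply Farkas' lemma to each of the functions $\psi(\zeta)=\pm(x_i-x_{*i})$. With fixed vectors $y\ge0$ we get
$$\pm(x'_i-x_{*i})\le y^T(C\zeta'-r)\le O(\eta),\qquad i=1,\dots,k,$$
contrary to (3.3). ■

**Remark.**

For small $\eta$, condition (3.1) is automatic if $\delta A=0$ or if $A_F$ has full row or column rank. The last case occurs whenever (2.1) has only one solution, by (2.6). As in [10, prop. 3], no explicit values of $c$ and $\eta_0$ are asserted.

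### 3.2 Examples.

Call a bound *tight* if it holds with equality throughout $X$. In [10], $S$ is the set of constraints on the null space component of $x$ that are forced to hold as equalities. To express this in our notation, let
$$Z=\{i\mid v_i=0\text{ for all }v\in N(A)\}.$$
Then $S$ consists of the tight bounds on the variables $x_i$ with $i\notin Z$. This agrees with all three illustrations of $S$ in [10]. One could also read the definition as including every tight bound when $N(A)\neq\{0\}$. The examples below and proposition 3 hold under either reading.

The first example disproves assertion (ii). Let $\ell=0$, $a=a'=(0,0,0,-1)^T$ and
$$A'=\begin{pmatrix}1&1&1&0\\1&-1&0&\varepsilon\end{pmatrix},\qquad d'=\begin{pmatrix}0\\-\varepsilon\end{pmatrix},\qquad\varepsilon>0 .$$
Let $A$ and $d$ be the values at $\varepsilon=0$. Both matrices have rank 2, and $\eta=\varepsilon$. A feasible point has zero residual exactly when $x_1=x_2=x_3=0$ and $\varepsilon(x_4-1)=0$. Consequently,
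$$X=\{(0,0,0,t)^T\mid t\ge-1\},\qquad x_*=0,\qquad X'=\{(0,0,0,1)^T\}.$$

In both problems the tight bounds are the first three. They are also precisely the bounds active at the shortest solution. Each of them restricts the null space component, since $(1,1,-2,0)^T$ belongs to both null spaces. Thus $S=S'$, and all the hypotheses of (ii) hold. Nevertheless $\|x'-x_*\|=1$ for every $\varepsilon>0$. Here $F=\{4\}$, and the rank of $A_F$ jumps from 0 to 1.

In the second example $A=(1\ \ 1)$, $d=0$, $a=0$ and $\ell=0$. Then $F=\emptyset$, so proposition 2 covers every small perturbation. Assertion (ii) does not even cover $d'=-\varepsilon$, which changes $S$ from $\{1,2\}$ to $\emptyset$.

## 4. The original hypotheses.

We now show that no valid instance of (ii) has been lost. This section is not needed for proposition 2. Call a feasible perturbation *admissible* if $\operatorname{rank}A'=\operatorname{rank}A$ and $S'=S$.

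**Proposition 3.**

*Fix $A,d,a,b$ with $a_i<b_i$ for all $i$. The following statements are equivalent.*

*(A) There are $c,\eta_0>0$ such that (3.2) holds for all admissible perturbations with $\eta\le\eta_0$.*

*(B) All sufficiently small admissible perturbations satisfy (3.1).*

**Proof.**

By proposition 2, (B) implies (A). Suppose that (A) holds and (B) fails. A small perturbation cannot lower a rank, so there is an admissible sequence with $\eta\to0$ and $\operatorname{rank}A'_F>\operatorname{rank}A_F$. In particular $N(A_F)\ne\{0\}$, and we may choose $\hat x\neq x_*$ in (2.6). Let $g$ be the common value of $A^T(Ax+d)$ on $X$.

The first two steps show that $E'=E$. If $S$ is read as the set of all tight bounds, this is immediate and they can be skipped.

*Step 1: $g_i\ne0$ for $i\in E\cap Z$.* Suppose that $g_i=0$ and that $x_i=a_i$ on $X$. For an upper bound, reverse the sign of $\varepsilon$ below. Deleting the bounds on $x_i$ leaves the points of $X$ optimal, since $g_i=0$. It creates no new solutions, since $i\in Z$.

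Put $w=\hat x-x_*$, so that $w_E=0$, and let $e_i$ be the $i$th unit vector. For this step only, consider the perturbation
$$K'=K,\qquad A'x+d'=A\varphi(x)+d,\qquad \varphi(x)=x-\varepsilon e_iw^T(x-\hat x),\quad\varepsilon>0 .$$
The affine bijection $\varphi$ fixes $\hat x$ and changes only the $i$th component. Hence the rank is preserved, $Z$ and $Z'$ agree outside $i$, and
$$X'=\{x\in K\mid\varphi(x)\in X\}.$$

For small $t>0$ this set contains $\hat x+tw+\varepsilon t\|w\|^2e_i$. Its tight bounds are therefore those of $X$, except for the bound on $x_i$, and so $S'=S$. But every $x\in X'$ satisfies $\varepsilon w^T(x-\hat x)=x_i-a_i\ge0$, which gives $\|x-x_*\|\ge\|w\|$. This contradicts (A) as $\varepsilon\to0$.

*Step 2: eventually $E'=E$ along the admissible sequence.* From $S'=S$ we have $E\setminus Z=E'\setminus Z'$. By (A), $x'\to x_*$ and $g'\to g$. If $i\in E\cap Z$, then eventually $g'_i\ne0$ by step 1, and so $i\in E'$. Thus $E\subset E'$.

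The non-zero singular values of $A'$ stay away from zero. Each fixed vector in $N(A)$ is therefore within $O(\eta)$ of $N(A')$, and eventually $Z'\subset Z$. An index $i\in E'\setminus E$ would then belong to $Z\cap F$. For such an index $x'_i\to x_{*i}=\hat x_i$, which excludes $i\in E'$ by (2.6).

*Step 3: a change of $d'$.* The dimensions of $N(A_F)$ and $R((A'_F)^T)$ add up to more than $|F|$, so these spaces share a unit vector. Extend it by zeros to $w\in\mathbb R^k$, with the sign chosen so that $w^T(\hat x-x_*)\ge0$. Define
$$y_E=x'_E,\qquad y_F=\hat x_F+\rho w_F,\qquad d''=d'+A'(x'-y).$$
By (A), $x'-y$ is within $O(\eta)$ of $x_*-\hat x-\rho w\in N(A)$. Replacing $d'$ by $d''$ therefore gives a perturbation of size $O(\eta)$.

The new problem has the gradient $g'$ at $y$, and $g'_F=0$ because $F'=F$. Hence $y$ is optimal, and the new solution set is $X''=K'\cap(y+N(A'))$.

Let $\hat x'\in X'$ have its $F$-components strictly between their bounds. If $x\in X''$, then $\hat x'+t(x-y)\in X'$ for small $t>0$, which forces $x_E=y_E$. Since $y_F$ is strictly between its bounds, $X''$ and $X'$ have the same tight bounds. The new perturbation is thus admissible.

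Finally, every $x\in X''$ has $A'_F(x-y)_F=0$, so that
$$w^T(x-x_*)=w^T(y-x_*)\ge\rho .$$
This contradicts (A). ■

## 5. Generalizations.

The proofs of propositions 1 and 2 remain valid if some $a_i=-\infty$. Multipliers of bilateral constraints, and multipliers with only an upper bound, can therefore be included. Both propositions also allow $a_i=b_i$. This occurs in the friction problem [10, (4.6)] when a predicted normal force vanishes.

The relation (2.4) also yields the convergence result [10, prop. 2] for velocity dependent forces, with or without friction. The argument is the standard one for variational inequalities, cf. Lions and Stampacchia [8]. With $v$ for the new velocity, a time-step has the form
$$v=p+\theta M^{-1}(f(v)+G\lambda),\qquad \lambda\text{ and }G^Tv\text{ are complementary}. \tag{5.1}$$
Here $M=D^TD$ is positive definite, $\theta>0$ is proportional to the step size, and $p$ is known. The underlying mechanical model is described in Lötstedt [9], [10]. Write $\|v\|_M=\|Dv\|$.

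For constant $f$, (5.1) is the Kuhn-Tucker system of (2.1) with $A=D^{-T}G$ and $d=D(p/\theta+M^{-1}f)$. By proposition 1 it determines a unique $v=V(f)$. For two values of $f$, addition of the two inequalities (2.4) gives $\delta\lambda^TG^T\delta v\le0$. Hence
$$\|\delta v\|_M^2\le\theta\,\delta v^T\delta f\le\theta\|\delta v\|_M\|M^{-1}\delta f\|_M. \tag{5.2}$$

Now let $v^{(j+1)}=V(f(v^{(j)}))$. Assume, as in [10], that $f$ is differentiable with $\|M^{-1}\partial f/\partial v\|_M\le c_1$ in the ball $\|v-v^{(0)}\|_M<c_2$, that $\theta c_1<1$, and that
$$r_0=\|v^{(1)}-v^{(0)}\|_M/(1-\theta c_1)<c_2 .$$
By (5.2) and the mean value inequality, $V\circ f$ has Lipschitz constant $\theta c_1$ in this ball. It maps the closed concentric ball of radius $r_0$ into itself. By the contraction principle, the iterates converge to a velocity solving (5.1), and this is the only such velocity in the ball of radius $c_2$.
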